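# The Length of Spurious Motion Plans for Inflated Hybrid Systems with Elastic Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The completeness guarantee of the HyRRT motion planner is stated for a $\delta$-inflation of the hybrid system, in which the flow and jump sets are enlarged. The inflated problem may have a plan when the original problem has none. This paper asks how long such a spurious plan must be, for smooth conservative mechanical systems with elastic impacts on a compact wall and without inputs or obstacles. We define invariants of order $k$ from the Taylor expansion of the normal momentum at the wall. If no such invariant separates the initial and final sets, taken open in a regular energy level, then the inflated problem has a plan of hybrid length $O(\delta^{-(k+1)})$. A ball in a disc attains every one of these exponents, for suitable values of the jump map outside the jump set. For planar systems with a first integral, under regularity and nonresonance conditions, the least number of jumps needed to cross a band of its levels is asymptotic to $\Gamma/\delta$, with $\Gamma$ explicit. Under one further condition, HyRRT finds a spurious plan in $O(\delta^{-6})$ expected iterations.

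## 1 Introduction

Completeness proofs for sampling-based planners usually assume a motion plan with positive clearance [1]. A plan that contains an impact has none, because it touches the boundary of the flow set. Wang and Sanfelice [2], [3] handle this by running their planner, HyRRT, on a problem $\mathcal P_\delta$ whose flow and jump sets are those of the given problem $\mathcal P$ enlarged by $\delta$. The flow and jump maps are not perturbed. Their analysis starts from a plan for $\mathcal P$. A user who receives a plan for $\mathcal P_\delta$ faces the opposite question: up to what length is that plan evidence that $\mathcal P$ can be solved?

On bounded hybrid time intervals, solutions to an inflated well-posed system approach true solutions as $\delta\to0$ [4, Chapter 6]. This gives no rate. On unbounded intervals, arbitrarily small enlargements of the guards can add reachable states, as is known for timed automata [5], [6]. In conservative dynamics, switching among nearby maps is known to produce drift [7], [8]. The general mechanism in [9] does so through Poincaré recurrence, and therefore gives no time estimate [9, Remark 3.9]. Flux arguments give time estimates when a small control acts in every direction [10]. Inflation, however, supplies only one scalar choice per impact.

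This paper bounds the length of the shortest plan for $\mathcal P_\delta$. The systems are smooth, conservative and unactuated, with elastic impacts and no obstacles. The initial and final sets are open in one regular energy level.

1. In any dimension, the length is $O(\delta^{-(k+1)})$ unless an invariant of order $k$ separates the two sets (Theorem 1). No integrability or bound on recurrence times is assumed. Each exponent is attained.
2. For a planar system with a regular, nonresonant band of invariant circles (Assumption 1), we find the exact leading term of the number of jumps needed to cross the band (Theorem 2).
3. In that setting, with one further nondegeneracy condition, HyRRT finds a spurious plan in polynomially many expected iterations (Theorem 3).

To our knowledge, these are the first matching upper and lower bounds for the inflation in [2]. The use of flux is in the spirit of [10], and Theorem 2 is an impact analogue of averaging for minimum-time problems [11].

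Section 2 fixes notation, and Section 3 states the problem. Section 4 describes the inflated system near the wall. Section 5 proves the theorems, and Section 6 applies them.

## 2 Notation and Preliminaries

### 2.1 Notation

Smooth means $C^\infty$, and $\mathbb B$ is the closed unit ball. The letter $c$ denotes positive constants independent of $\delta$. All statements concern sufficiently small $\delta$. In canonical coordinates $(y,\eta)$, the Hamiltonian field of a function $G$ is $(\partial_\eta G,-\partial_yG)$.

A smooth vector field $Y$ *annihilates* a bounded measurable function $w$ if $Yw=0$ in the sense of distributions. Then $w$ is invariant, almost everywhere, under the flow of $Y$. If the fields that annihilate $w$ span the tangent spaces of a connected open set, then $w$ is constant there. Equalities between measurable functions are understood almost everywhere.

### 2.2 Preliminaries

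A hybrid system $\mathcal H=(C,f,D,g)$ without inputs flows by $\dot x=f(x)$ in $C$ and jumps by $x^+=g(x)$ from $D$; see [4]. A *motion plan* for $\mathcal P=(X_0,X_f,\mathcal H)$ is a solution $\phi$ with $\phi(0,0)\in X_0$ and $\phi(T,J)\in X_f$. Here $T$ is the elapsed time and $J$ is the number of jumps. The *length* of the plan is $T+J$.

**Definition 1** (Inflation [2]). The $\delta$-inflation of $\mathcal H$ is $\mathcal H_\delta=(C_\delta,f,D_\delta,g)$, where $C_\delta=C+\delta\mathbb B$ and $D_\delta=D+\delta\mathbb B$. The inflated problem is $\mathcal P_\delta=(X_0,X_f,\mathcal H_\delta)$.

We use only the following features of HyRRT applied to $\mathcal P_\delta$. With a fixed positive probability, an iteration draws a uniform point of $C_\delta$ and selects the nearest vertex of the search tree. That vertex is extended by a jump, or by a flow whose duration is uniform in $[0,T_m]$. When both are possible, each has a fixed positive probability. Vertices are never removed.

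## 3 Problem Statement and Applications

Let $x=(q,p)\in\mathbb R^d\times\mathbb R^d$ with $d\ge2$, and let
$$E(x)=\tfrac12p^\top M(q)^{-1}p+W(q),$$
where $M$ and $W$ are smooth and $M$ is symmetric positive definite. Let $\rho$ be a smooth function of $q$ that tends to $+\infty$ at infinity and has $0$ as a regular value. The container is $Q=\{\rho\le0\}$ and the wall is $S=\{\rho=0\}$. Put $\dot\rho=\nabla\rho^\top M^{-1}p$ and $\nu=\nabla\rho^\top M^{-1}\nabla\rho$. Fix a regular value $e$ of $E$, and define
$$
\begin{aligned}
f&=(\partial_pE,-\partial_qE),& C&=\{\rho\le0,\ E\le e+1\},\\
g&=(q,\ p-2\nu^{-1}\dot\rho\,\nabla\rho),& D&=\{\rho=0,\ \dot\rho\ge0,\ E\le e+1\}.
\end{aligned}\tag{1}
$$
The formula for $g$ is used on a neighborhood of the wall. The energy bound only serves to make $C$ compact. Both $\mathcal H$ and $\mathcal H_\delta$ conserve $E$. *Free motion* means the flow of $f$.

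**Problem 1.** Let $X_0$ and $X_f$ be nonempty relatively open subsets of $\mathcal E=\{E=e,\ \rho<0\}$. Let $L_\delta$ and $J_\delta$ be the infima of $T+J$ and of $J$ over the plans for $\mathcal P_\delta$, with $\inf\emptyset=\infty$. Determine their growth as $\delta\to0$.

A plan for $\mathcal P$ is a plan for every $\mathcal P_\delta$. Hence, if $J_\delta\to\infty$, then $\mathcal P$ has no plan. When $\mathcal P$ has no plan, we call the plans for $\mathcal P_\delta$ *spurious*.

In the examples, $M$ is the identity. Unless stated otherwise, $W=0$, $e=1/2$, and $\rho$ is the signed distance to $S$ near $S$.

**Example 1** (Disc). Let $Q$ be the unit disc and $k\ge0$ an integer. With $t=|q|-1$ and polar angle $\theta$, take $\rho=t+\frac12t^{k+1}\cos\theta$ near $S$. The solutions to $\mathcal H$ do not depend on $k$, which affects only the values of $g$ outside $D$.

**Example 2** (Convex table). Let $Q\subset\mathbb R^2$ be convex, with a wall of positive curvature. An ellipse is a special case.

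**Example 3** (Bouncing ball). Let $Q$ be as in Example 2, with gravity $W=\gamma q_2$, $\gamma>0$, and $e>\min_QW$.

**Example 4** (Container in higher dimension). Let $d\ge3$ and let $S$ be connected.

## 4 The Inflated System near the Wall

### 4.1 Coordinates

Near $S$, put $s=\rho(q)$, and let $y\in S$ be the point at which the integral curve of $M^{-1}\nabla\rho$ through $q$ meets $S$. Let $\sigma$ and $\eta\in T_y^*S$ be the conjugate momenta, and write $z=(y,\eta)$. The covectors $ds$ and $dy$ are orthogonal for $M^{-1}$, so
$$E=\tfrac12\nu\sigma^2+H_s(z),\qquad\dot\rho=\nu\sigma,$$
for a smooth function $H_s$. The map $g$ reverses $\sigma$ and fixes $(s,z)$. Define
$$\Sigma_s=\{z\in T^*S:H_s(z)<e\},\qquad K_s=\sqrt{2(e-H_s)/\nu}.$$
For $z\in\Sigma_s$, let $x_s^\pm(z)$ be the state at level $s$ with $\sigma=\pm K_s(z)$. We omit the subscript $s$ when it is zero.

Replacing $s$ by $0$, with $(\sigma,z)$ fixed, moves a state of energy $e$ by $O(|s|)$. Thus there is $c_0>0$ such that, with $r=c_0\delta$,
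$$\{E=e,\ \rho\le r\}\subset C_\delta,\qquad\{E=e,\ |\rho|\le r,\ \sigma\ge0\}\subset D_\delta.\tag{2}$$

### 4.2 Flights

The *flight of level $s$ from $z$* is the free motion from $x_s^-(z)$ until it first returns to $\{\rho=s\}$. For almost every $z$, it ends after a finite time $\tau_s(z)$ at a state $x_s^+(R_sz)$. Up to null sets, $R_s$ is a bijection of $\Sigma_s$ that preserves the symplectic volume $dz$. The volume of $\Sigma_s$ and the integral $\int\tau_s\,dz$ are bounded uniformly for small $|s|$.

These facts are standard; compare [12, Chapter 6]. They hold because the Liouville measure of $\{E=e,\ \rho\le s\}$ is finite and equals $dt\,dz$ along flights, and trajectories tangent to $\{\rho=s\}$ form a null set.

### 4.3 Displaced impacts

For $z$ in a compact subset of $\Sigma$ and small $|s|$, the free motion through $x^\pm(z)$ crosses level $s$ at a state $x_s^\pm(\Lambda_s^\pm z)$. Let $Y_s$ be the Hamiltonian field of $K_s$. With $s$ as the independent variable, Hamilton's equations become
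$$\partial_s\Lambda_s^\pm=\mp Y_s\circ\Lambda_s^\pm,\qquad\Lambda_0^\pm=\mathrm{id}.\tag{3}$$
In particular, $\Lambda_s^\pm$ preserves $dz$. A solution that heads for $x^+(z)$ and jumps at level $s$ leaves along the flight from
$$\Psi_s(z):=(\Lambda_s^-)^{-1}\Lambda_s^+(z)=z-2sY(z)+O(s^2).\tag{4}$$
In Examples 2 and 4, $K=\sqrt{1-|\eta|^2}$. To first order, a displaced impact then slides the impact point along a geodesic of the wall.

**Definition 2** (Invariant of order $k$). Let $Y^{(j)}=\partial_s^jY_s|_{s=0}$. A measurable function $w:\Sigma\to[0,1]$ is an *invariant of order $k$* if $w\circ R=w$ and $Y^{(0)},\dots,Y^{(k)}$ annihilate $w$. Let $\Sigma(X)$ be the set of $z\in\Sigma$ whose flight meets $X$. The invariant *separates* $X_0$ from $X_f$ if $w=1$ on $\Sigma(X_0)$ and $w=0$ on $\Sigma(X_f)$.

**Remark 1.** The Hamiltonian field of $K_s^2$ is $2K_sY_s$. By the Leibniz rule, one may replace the fields $Y^{(j)}$ in Definition 2 by the Hamiltonian fields of $\partial_s^jK_s^2|_{s=0}$, $0\le j\le k$.

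## 5 Plan Length Analysis

If all plans are long, a rescaled minimum-length function is almost monotone along solutions. Volume preservation makes it almost invariant, and a weak limit is an invariant in the sense of Definition 2.

### 5.1 Preliminary Estimates

Let $\varepsilon>0$. A Borel function $v:\{E=e,\ \rho<r\}\to[0,1]$ is *$\varepsilon$-monotone* if the following hold, where $v_s^\pm=v\circ x_s^\pm$:

1. the function $t\mapsto v(x(t))+\varepsilon t$ is nondecreasing along every free motion in $\{\rho<r\}$;
2. $v_s^+\le v_s^-+\varepsilon$ whenever $|s|<r$.

The constants in the next two lemmas do not depend on $v$, $\varepsilon$, $s$ or $\delta$.

**Lemma 1.** *Let $v$ be $\varepsilon$-monotone and $|s|<r$. Put $\omega_s=v_s^+\circ R_s-v_s^-+2\varepsilon\tau_s$. Any two values of $v$ on the flight of level $s$ from $z$ differ by at most $\omega_s(z)$. Moreover,*
$$\int\omega_s\,dz\le c\varepsilon,\qquad\int|v_s^+-v_s^-|\,dz\le c\varepsilon.$$

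*Proof.* Along the flight, the nondecreasing function $v+\varepsilon t$ has total increment $\omega_s-\varepsilon\tau_s\ge0$. The function $\varepsilon t$ has increment $\varepsilon\tau_s$. This proves the first claim.

Put $\Delta=v_s^+-v_s^-$, so that $\Delta\le\varepsilon$. Since $R_s$ preserves $dz$,
$$0\le\int\omega_s=\int\Delta+2\varepsilon\int\tau_s\le c\varepsilon.$$
The same identity gives $\int\Delta\ge-c\varepsilon$. Finally, $|\Delta|\le2\varepsilon-\Delta$. ∎

For $\chi\in C_c^\infty(\Sigma)$ and measurable $w:\Sigma\to[0,1]$, define
$$F_{w,\chi}(s)=\int w\,(\chi\circ\Lambda_s^+-\chi\circ\Lambda_s^-)\,dz.$$
This function is smooth on an interval around $0$ that depends only on $\chi$. Each of its derivatives is bounded there uniformly in $w$.

**Lemma 2.** *Let $v$ be $\varepsilon$-monotone and $w=v_0^-$. For each $\chi$ and $j\ge1$, there is $c$ such that, for small $\delta$,*
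$$|F_{w,\chi}^{(j)}(0)|\le c\,(\varepsilon\delta^{-j}+\delta).$$

*Proof.* Let $|s|<r$, and let $z$ range over a compact neighborhood of the support of $\chi$. For almost every $z$, the states $x^\pm(z)$ and $x_s^\pm(\Lambda_s^\pm z)$ lie on one flight of level $\max\{s,0\}$. The map from $z$ to the starting point of that flight is injective and preserves $dz$. By Lemma 1, $v_s^\pm\circ\Lambda_s^\pm-v_0^\pm$ has $L^1$ norm at most $c\varepsilon$ on this neighborhood. Changing variables gives
$$\int v_s^\pm\chi\,dz=\int v_0^\pm\,(\chi\circ\Lambda_s^\pm)\,dz+O(\varepsilon).$$
Subtract these two identities and apply the last estimate of Lemma 1 at levels $s$ and $0$. The result is $|F_{w,\chi}(s)|\le c\varepsilon$ for $|s|<r$.

The Taylor polynomial of degree $j$ of $F_{w,\chi}$ is therefore bounded by $c(\varepsilon+r^{j+1})$ on $(-r,r)$. Rescale this interval to $(-1,1)$. By the equivalence of norms on polynomials of degree at most $j$, the coefficient of $s^j$ is at most $c(\varepsilon r^{-j}+r)$ in absolute value. ∎

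**Lemma 3.** *If $F_{w,\chi}^{(j)}(0)=0$ for all $\chi$ and $1\le j\le k+1$, then $Y^{(0)},\dots,Y^{(k)}$ annihilate $w$.*

*Proof.* By (3), $\partial_s(\chi\circ\Lambda_s^\pm)=\mp(Y_s\chi)\circ\Lambda_s^\pm$. Differentiate $j$ more times and set $s=0$. The result is $\mp Y^{(j)}\chi$ plus a linear combination of terms $Y^{(i_1)}\cdots Y^{(i_l)}\chi$ in which every index is less than $j$.

Suppose that $Y^{(i)}$ annihilates $w$ for all $i<j$. These fields are divergence free, so the additional terms integrate to zero against $w$. Hence
$$F_{w,\chi}^{(j+1)}(0)=-2\int w\,Y^{(j)}\chi\,dz,$$
and the claim follows by induction on $j$. ∎

### 5.2 Main Result

**Theorem 1.** *Consider Problem 1 for the system (1).*

1. *If no invariant of order $k$ separates $X_0$ from $X_f$, then $L_\delta=O(\delta^{-(k+1)})$.*
2. *Either a single function is a separating invariant of every order, or $L_\delta$ is bounded by a power of $1/\delta$.*

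*Proof.* Suppose that $\delta^{k+1}L_\delta\to\infty$ along a sequence $\delta\to0$, where $L_\delta=\infty$ is allowed. Put $\varepsilon=\max\{1/L_\delta,\delta^{k+2}\}$, so that $\varepsilon\delta^{-(k+1)}\to0$.

Consider solutions of energy $e$ that remain in $\{\rho<r\}$ and jump only from $\{|\rho|<r,\ \sigma>0\}$. By (2), they are solutions to $\mathcal H_\delta$. Let $N(x)$ be the infimum of the lengths of such solutions from $x$ to $X_f$. All the constraints are open, so the same jump times work for nearby initial states. Thus $N$ is upper semicontinuous, and hence Borel.

Concatenation of solutions shows that $v=\min\{\varepsilon N,1\}$ is $\varepsilon$-monotone. Also, $v=1$ on $X_0$ and $v=0$ on $X_f$. Put $w_\delta=v_0^-$. Lemma 1 gives $\|\omega_0\|_1\le c\varepsilon$ and
$$\|w_\delta\circ R-w_\delta\|_1\le c\varepsilon,\qquad w_\delta\ge1-\omega_0\ \text{on }\Sigma(X_0),\qquad w_\delta\le\omega_0\ \text{on }\Sigma(X_f).$$

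Pass to a subsequence along which $w_\delta$ converges weak-* in $L^\infty(\Sigma)$ to a function $w$ with values in $[0,1]$. Composition with $R$ is weak-* continuous. Therefore $w\circ R=w$, $w=1$ on $\Sigma(X_0)$, and $w=0$ on $\Sigma(X_f)$.

Each number $F^{(j)}_{w_\delta,\chi}(0)$ is the integral of $w_\delta$ against a fixed test function. Lemma 2 thus gives $F^{(j)}_{w,\chi}(0)=0$ for $1\le j\le k+1$. By Lemma 3, $w$ is a separating invariant of order $k$. This proves item 1.

The separating invariants of order $k$ form a weak-* compact set that decreases with $k$. If the intersection of these sets is empty, then one of them is empty, and item 1 applies. ∎

### 5.3 Exact Asymptotics in the Plane

When a first integral shows that $\mathcal P$ has no plan, the leading term of $J_\delta$ can be computed under the following conditions.

**Assumption 1.** We have $d=2$, $M$ is the identity, and $\rho$ is the signed distance near $S$. A smooth function $I(x)$ is constant along free motion and satisfies $I\circ g=I$ on $D$. It thus defines a function on $\Sigma$. For some $\lambda_0<\lambda_1$, the set $B=\{z\in\Sigma:\lambda_0\le I(z)\le\lambda_1\}$ is nonempty, and:

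1. No state on the wall with $E=e$ and $I\in[\lambda_0,\lambda_1]$ has $\sigma=0$, and every flight from $B$ returns to the wall.
2. The function $I$ has no critical point on $B$. Hence $B$ is a finite union of compact annuli $B_i$, each fibered by level circles of $I$.
3. The map $R$ sends each of these circles to itself, with irrational rotation number for almost every level.
4. The normal speed $K$ is not constant on any of these circles.

Let $V(z)$ be the total variation of $K$ around the circle through $z$.

**Theorem 2.** *Under Assumption 1, let $X_0=\mathcal E\cap\{I<\lambda_0\}$ and $X_f=\mathcal E\cap\{I>\lambda_1\}$. Then*
$$\lim_{\delta\to0}\delta J_\delta=\Gamma:=\min_i\ \frac12\int_{B_i}\frac{dz}{V(z)}.$$

*Proof.* **Step 1: reduction.** Items 1 and 2 of Assumption 1 persist on a slightly larger interval of levels. On those levels, $|\sigma|\ge c$ near the wall. A state of energy $e$ on those levels therefore lies in $D_\delta$ exactly when $|\rho|\le\delta$ and $\sigma>0$. Label each flight by its endpoint $z$. By (4), a jump of $\mathcal H_\delta$ acts as $z\mapsto R\Psi_sz$ with an arbitrary $|s|\le\delta$, and
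$$I(R\Psi_sz)=I(z)-2s\,YI(z)+O(\delta^2).\tag{5}$$

On one annulus, write $dz=d\mu_\lambda\,d\lambda$, and let $\ell(\lambda)$ be the mass of $\mu_\lambda$. The measure $\mu_\lambda$ is preserved by $R$. It is the time measure of the Hamiltonian flow of $I$, along which $K$ has derivative $-YI$. Consequently,
$$V(\lambda)=\int|YI|\,d\mu_\lambda,\qquad\Gamma_i:=\frac12\int_{B_i}\frac{dz}V=\int_{\lambda_0}^{\lambda_1}\frac{\ell}{2V}\,d\lambda.$$
Both $\ell$ and $V$ are continuous and positive.

**Step 2: lower bound.** Every jump of $\mathcal H_\delta$ changes $I$ by $O(\delta)$. A plan therefore contains consecutive jumps that cross one annulus $B_i$. Fix $\vartheta>0$, and let $\Omega_n$ be the open set of levels $\lambda\in(\lambda_0,\lambda_1)$ whose circle in $B_i$ satisfies
$$\max_z\ \frac1n\sum_{j<n}|YI(R^jz)|<(1+\vartheta)\frac{V(\lambda)}{\ell(\lambda)}.$$
A circle homeomorphism with irrational rotation number is uniquely ergodic. Thus almost every level belongs to $\Omega_n$ for all large $n$. Fix $n$ and a compact set $\Omega\subset\Omega_n$ with $\int_\Omega\ell/(2V)\ge\Gamma_i-\vartheta$. Put
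$$P(\lambda)=\int_{\Omega\cap(-\infty,\lambda]}\frac{\ell}{2V}.$$

By (5), a block of $n$ jumps starting from $z$ changes $I$ by at most $2\delta\sum_{j<n}|YI(R^jz)|+O(\delta^2)$. If it changes $P(I)$, then $I(z)$ is within $O(\delta)$ of $\Omega$ and so lies in $\Omega_n$. Each block therefore changes $P(I)$ by at most $n\delta(1+\vartheta+o(1))$. A crossing changes $P(I)$ by at least $\Gamma_i-\vartheta$, and an incomplete block contributes $O(\delta)$. Letting $\delta\to0$ and then $\vartheta\to0$ gives $\liminf\delta J_\delta\ge\Gamma$.

**Step 3: upper bound.** Suppose that $\delta J_\delta\ge L>0$ along a sequence $\delta\to0$. Fix $i$, and let $B'$ be a slightly larger open annulus around $B_i$, bounded by levels of $I$. Let $n_\delta(z)$ be the least number of steps $z\mapsto R\Psi_sz$, $|s|\le\delta$, that lead from $z$ to $\{I>\lambda_1\}$ within $B'$. Put $w_\delta=\min\{\delta n_\delta,L\}$.

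This function is upper semicontinuous. It equals $L$ on $\{I<\lambda_0\}$ and $0$ on $\{I>\lambda_1\}$. Wherever both sides are defined,
$$w_\delta\le\delta+w_\delta\circ R\circ\Psi_s.\tag{6}$$
The case $s=0$ and area preservation give $\|w_\delta\circ R-w_\delta\|_1=O(\delta)$. Along a subsequence, $w_\delta$ and $\hat w_\delta:=w_\delta\circ R$ thus have a common weak-* limit $w$, and $w\circ R=w$. By ergodicity on almost every circle, $w$ is a function of $\lambda=I(z)$.

Let $m\ge0$ be a smooth function of $I$ with compact support in $B'$. Let $\zeta$ be smooth with $|\zeta|\le1$, and put $\chi_\pm=m(1\pm\zeta)/2$. By (4),
$$\int\chi_\pm\,(\hat w_\delta\circ\Psi_{\pm\delta})\,dz=\int\hat w_\delta\,(\chi_\pm\pm2\delta\,Y\chi_\pm)\,dz+O(\delta^2).$$
Multiply (6) at $s=\pm\delta$ by $\chi_\pm$, add, and integrate. The terms $\int mw_\delta$ and $\int m\hat w_\delta$ cancel. Dividing by $\delta$ and passing to the limit gives
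$$-2\int w\,Y(m\zeta)\,dz\le\int m\,dz.$$

Put $V_\zeta(\lambda)=\int\zeta\,YI\,d\mu_\lambda$. The last inequality, for $\pm\zeta$ and all $m$, says that $-\ell\le2V_\zeta w'\le\ell$ in the sense of distributions. Near any given level, we can choose $\zeta$ so that $V_\zeta/V$ is arbitrarily close to $1$. Hence $w$ is Lipschitz on a neighborhood of $[\lambda_0,\lambda_1]$, and $|w'|\le\ell/(2V)$. Since $w$ falls from $L$ to $0$ on this interval, $L\le\Gamma_i$. Therefore $\limsup\delta J_\delta\le\Gamma$. ∎

**Remark 2.** In this problem, limiting the planner to $\Gamma'/\delta$ jumps excludes all spurious plans for small $\delta$ if $\Gamma'<\Gamma$. It fails to do so if $\Gamma'>\Gamma$.

### 5.4 Spurious Plans Found by HyRRT

The next result shows that the planner actually finds spurious plans. Its proof uses the covering-ball argument of [1], [2].

**Theorem 3.** *Suppose that Assumption 1 holds and that no orbit of $R$ in $B$ is contained in $\{YI=0\}$. Root HyRRT at a fixed state $x_0\in\mathcal E$ on a flight from $B$, and let $X_f=\mathcal E\cap\{I>\lambda_1\}$. No solution to $\mathcal H$ from $x_0$ reaches $X_f$. Applied to $\mathcal H_\delta$, HyRRT reaches $X_f$ in $O(\delta^{-6})$ expected iterations.*

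*Proof.* The first claim holds because $\mathcal H$ conserves $I$.

Every forward orbit in $B$ meets $\{YI\ne0\}$, since otherwise its limit set would contain an excluded orbit. By compactness, there is $n$ with $\sum_{j<n}|YI(R^jz)|\ge3$ on $B$.

Take a vertex $x$ on a flight from $B$, at distance at least $c$ from the wall. From $x$, make $n$ jumps at levels $\pm\delta/2$, choosing each sign so that the linear term in (5) is nonnegative. Stop at the midpoint of the next flight. This reference solution increases $I$ by at least $2\delta$. Divide it into a bounded number of jumps and of flows with durations in $[c,T_m/2]$. Call their endpoints $\xi_0=x,\xi_1,\dots,\xi_l$.

The reference solution has clearance of order $\delta$ in $C_\delta$ and $D_\delta$. Working backward, we can choose radii $r_i=c_i\delta$, with $c_i$ independent of $x$ and $\delta$, that have two properties. First, $I\ge I(x)+\delta$ on $\xi_l+r_l\mathbb B$. Second, from any vertex in $\xi_i+3r_i\mathbb B$, the next piece is admissible and ends in $\xi_{i+1}+r_{i+1}\mathbb B$, even if the duration of a flow is changed by up to $r_i$.

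If the tree meets $\xi_i+r_i\mathbb B$, then any sample in that ball selects a vertex in $\xi_i+3r_i\mathbb B$. Such a sample has probability at least $c\delta^4$. A suitable extension then has probability at least $c\delta$. Thus, after $O(\delta^{-5})$ expected iterations, the tree contains a vertex near the midpoint of a flight at which $I$ has gained $\delta$. Repeating the argument $O(1/\delta)$ times reaches $X_f$. ∎

## 6 Examples

In every example, free motion leaves $Q$ in both directions of time. Hence $\Sigma(X_0)$ and $\Sigma(X_f)$ have positive measure. If all invariants of order $k$ are constant, Theorem 1 therefore applies to every pair $X_0,X_f$.

**Example 1, revisited.** *If the ranges of the angular momentum $q\times p$ on $X_0$ and $X_f$ are a positive distance apart, then $J_\delta$ and $L_\delta$ are both $\Theta(\delta^{-(k+1)})$.*

Free motion conserves $q\times p$. Since $q\times\nabla\rho=O(|t|^{k+1})$, a jump from $D_\delta$ changes it by $O(\delta^{k+1})$. This gives the lower bound.

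For the upper bound, $R(y,\eta)=(y+2\arccos\eta,\eta)$, so every invariant depends only on $\eta$. If $k=0$, then $K^2=(1-\eta^2)/(1+\frac12\cos y)^2$. If $k\ge1$, then $t=s+O(s^{k+1})$ and $\theta=y+O(s^{k+2})$, and so
$$K_s^2=\Big(1-\frac{\eta^2}{(1+s)^2}\Big)\big(1-(k+1)s^k\cos y\big)+O(s^{k+1}).$$
In both cases, $\partial_y\partial_s^kK_s^2|_{s=0}\ne0$ when $\sin y\ne0$. By Remark 1, an invariant of order $k$ satisfies $\partial_\eta w=0$ and is constant.

Thus every exponent in Theorem 1 is sharp. Moreover, the exponent depends on values of $g$ that no solution to $\mathcal H$ uses.

**Example 2, revisited.** Let $h(\psi)$ be the support function of $Q$, where $\psi$ is the angle of the outward normal.

- *(a) If $\int_0^{2\pi}h(\psi)\exp(2i\psi)\,d\psi\ne0$, then $L_\delta=O(\delta^{-1})$ for all $X_0,X_f$.*
- *(b) If $Q$ does not have constant width, then $L_\delta=O(\delta^{-2})$ for all $X_0,X_f$.*
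- *(c) For every $Q$, some pair $X_0,X_f$ has $J_\delta\ge c/\delta$. Hence (a) is sharp on every table to which it applies.*

With arclength $y$ and curvature $\kappa$, we have $K_s^2=1-\eta^2/(1+s\kappa)^2$. An invariant of order $0$ therefore depends only on the departure angle $\alpha=\arccos\eta$. Let $\beta(\psi,\alpha)$ be the arrival angle, so that $w(\alpha)=w(\beta)$. If $\beta(\cdot,\alpha_0)$ is not constant, then $(\alpha,\beta)$ are local coordinates near some point with $\alpha=\alpha_0$. It follows that $w$ is constant near $\alpha_0$.

The remaining angles are treated by a Fourier argument due to Gutkin [13]. If $\beta(\cdot,\alpha)$ is a constant $\beta$, conservation of $q\times p$ along a chord gives
$$h(\psi)\cos\alpha+h'(\psi)\sin\alpha=h(\psi+\alpha+\beta)\cos\beta-h'(\psi+\alpha+\beta)\sin\beta.\tag{7}$$
Averaging over $\psi$ gives $\beta=\alpha$. Under the hypothesis of (a), the second harmonic of (7) forces $\exp(-2i\alpha)(\cos\alpha+2i\sin\alpha)$ to be real. Its imaginary part is $-2\sin^3\alpha\ne0$. So no such angle exists, and (a) follows.

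In (b), $\kappa$ is not constant. An invariant of order $1$ is annihilated by the field of $\kappa\eta^2$, so it is constant on each side of $\eta=0$. At $\alpha=\beta=\pi/2$, (7) says that $h(\psi)+h(\psi+\pi)$ is constant, which is excluded. Hence the two constants agree.

For (c), we use Lazutkin's theorem in its Whitney-smooth form [14], [15]. It provides a closed annulus in $\Sigma$ and a smooth function $I$ on it, without critical points, whose levels are noncontractible circles. The levels in a compact set $\Omega$ of positive measure are invariant under $R$.

Let $P(z)$ be the measure of $\Omega\cap(-\infty,I(z)]$, extended by constants on the two sides of the annulus. Regard $P$ as a function of oriented lines. It is Lipschitz, nonconstant and invariant under $R$. A jump of $\mathcal H_\delta$ that is nearly tangent to the wall leaves $P$ unchanged. Any other jump changes it by $O(\delta)$, by (4). Choosing $X_0$ and $X_f$ where $P$ is near its two extreme values proves (c).

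*The ellipse.* Let $Q=\{q^\top Aq\le1\}$ with $A=\operatorname{diag}(a^{-2},b^{-2})$ and $a>b$. The classical integral
$$I=(q^\top Ap)^2-(p^\top Ap)(q^\top Aq-1)$$
equals $K^2/h^2$ on the wall. Take $\lambda_i=j_i^2$ with $0<j_0<j_1<1/a$. The level circles are $\eta=\pm\sqrt{1-j^2h^2}$. On them $K=jh$, so $V=4j(a-b)$. Disjoint invariant circles of this twist map have different rotation numbers [16, Chapter 13]. Hence Assumption 1 holds. Since $dz=jh^2(1-j^2h^2)^{-1/2}\,dj\,dy$, Theorem 2 gives
$$\lim_{\delta\to0}\delta J_\delta=\frac1{8(a-b)}\oint_Sh\,\big[\arcsin(j_1h)-\arcsin(j_0h)\big]\,dy.$$
On $B$, the function $YI$ vanishes only over the four vertices. A chord joining two vertices has $j=(a^2+b^2)^{-1/2}$ or $j\ge1/a$. Theorem 3 thus applies whenever $(a^2+b^2)^{-1/2}\notin[j_0,j_1]$.

**Example 3, revisited.** *For every such container and all $X_0,X_f$, we have $L_\delta=O(\delta^{-4})$.*

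With $n$ the outward normal,
$$K_s^2=2\big(e-\gamma q_2(y)-\gamma s\,n_2(y)\big)-\eta^2/(1+s\kappa)^2.$$
An invariant of order $3$ is thus annihilated by the fields of $\eta^2+2\gamma q_2$, $\kappa^2\eta^2$ and $\kappa^3\eta^2$. Suppose that $\eta q_2'\ne0$. The last two fields are independent where $\kappa'\ne0$, and the first two are independent where $\kappa'=0$. The first field crosses the curves $\{\eta=0\}$ and $\{q_2'=0\}$ transversally, except at their intersections, of which there are at most two. Since $\Sigma$ with these points removed is connected, the invariant is constant.

**Example 4, revisited.** Let $\kappa_i$ be the principal curvatures of $S$ and $e_i$ the principal directions. Call a point *nondegenerate* if the $\kappa_i$ are distinct, their differentials are independent, and for each $i$ there is $j\ne i$ with $e_i(\kappa_j)\ne0$. *If almost every point of $S$ is nondegenerate, then $L_\delta=O(\delta^{-(2d-2)})$ for all $X_0,X_f$.*

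Here $K_s^2=1-\sum_i\eta_i^2/(1+s\kappa_i)^2$, where $\eta_i=\eta(e_i)$. An invariant $w$ of order $2d-3$ is annihilated by the fields of $G_j=\sum_i\kappa_i^j\eta_i^2$ for $0\le j\le2d-3$. The differentials $dG_j$ are obtained from the forms $d(\eta_i^2)$ and $\eta_i^2\,d\kappa_i$ through a confluent Vandermonde matrix, which is invertible at nondegenerate points. Over a small neighborhood of such a point, $w$ is therefore constant on each orthant in $\eta$.

The field of $G_0$ generates the geodesic flow. Along it, the derivative of $\eta_i$ is a constant multiple of $\langle\eta,\nabla_\eta e_i\rangle$. By the Codazzi equation, this quadratic form takes the value $e_i(\kappa_j)/(\kappa_i-\kappa_j)$ at $\eta=e_j$. It is thus nonzero somewhere on each face $\{\eta_i=0\}$ between two orthants, and the constants agree. Any two nondegenerate points are joined by a geodesic, so $w$ is constant on $\Sigma$.

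## 7 Conclusion and Future Work

For the elastic systems (1), inflation produces plans of polynomial length unless an invariant of every order separates the initial and final sets. Every integer exponent occurs, and under Assumption 1 the leading constant is explicit.

The criterion in Theorem 1 is sufficient, and no general converse is proved. Its constant comes from a compactness argument and is not explicit. The exponents in Examples 2(b), 3 and 4 are not claimed to be sharp. Dissipative impacts, such as those of the walking robot in [2], do not preserve volume and require a different argument.

## References

[1] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robotics and Automation Letters*, 2019.

[2] N. Wang and R. G. Sanfelice, "A rapidly-exploring random trees motion planning algorithm for hybrid dynamical systems," arXiv:2210.15082, 2022.

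[3] N. Wang and R. G. Sanfelice, "Motion planning for hybrid dynamical systems: Framework, algorithm template, and a sampling-based approach," arXiv:2406.01802, 2024.

[4] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[5] A. Puri, "Dynamical properties of timed automata," *Discrete Event Dynamic Systems*, vol. 10, 2000.

[6] M. De Wulf, L. Doyen, N. Markey, and J.-F. Raskin, "Robust safety of timed automata," *Formal Methods in System Design*, vol. 33, 2008.

[7] R. Moeckel, "Generic drift on Cantor sets of annuli," *Contemporary Mathematics*, vol. 292, 2002.

[8] P. Le Calvez, "Drift orbits for families of twist maps of the annulus," *Ergodic Theory and Dynamical Systems*, vol. 27, 2007.

[9] M. Gidea, R. de la Llave, and T. Seara, "A general mechanism of diffusion in Hamiltonian systems: Qualitative results," arXiv:1405.0866.

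[10] D. Burago, S. Ivanov, and A. Novikov, "A survival guide for feeble fish," *St. Petersburg Mathematical Journal*, vol. 29, 2018.

[11] A. Bombrun and J.-B. Pomet, "The averaged control system of fast-oscillating control systems," *SIAM Journal on Control and Optimization*, vol. 51, 2013.

[12] I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai, *Ergodic Theory*. Springer, 1982.

[13] E. Gutkin, "Capillary floating and the billiard ball problem," *Journal of Mathematical Fluid Mechanics*, vol. 14, 2012.

[14] V. F. Lazutkin, "The existence of caustics for a billiard problem in a convex domain," *Mathematics of the USSR-Izvestiya*, vol. 7, 1973.

[15] V. Kovachev and G. Popov, "Invariant tori for the billiard ball map," *Transactions of the American Mathematical Society*, vol. 317, 1990.

[16] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
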